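# Predictability with Almost as Many Lags as Observations: Consistent Measurement and Rate-Optimal Forecasting

Claude

*Autonomous unpublished manuscript*

(with supplementary material)

**Abstract.** A portmanteau test can reveal many small autocorrelations. It does not say how much predictability they add up to, or how much of it a forecaster can collect. We study both questions for a weak white noise passed through any filter whose gain is bounded above and away from zero. No smoothness or decay is imposed on the filter.

Suppose the noise has more than two moments and summable, polynomially decaying dependence coefficients. Then the population $R^2$ on $P$ lags and the partial autocorrelations up to lag $P$ can be estimated uniformly consistently from $n$ observations if and only if $n-P\to\infty$.

Suppose the noise has summable cumulants up to order six and the population $R^2$ is at least $\Delta$. Then the best out-of-sample $R^2$ that any forecast can guarantee has exact order $\Delta^2/\{\Delta+\ln(n/(n-P))\}$, for $\Delta$ between a multiple of $1/(n-P)$ and a small constant. Hence, when $n-P\to\infty$ and $P/n\to1$, predictability can be measured although no fixed share of it can be secured.

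## 1. Introduction

A rejection of the white noise hypothesis is seldom the end of an investigation. Asset pricing theory bounds the $R^2$ of return forecasts instead of setting it to zero (Ross, 2005). Whoever fits an autoregression wants to know how much is lost by omitting further lags. In both cases the quantity of interest is $\mathcal R_P^2$, the share of the variance explained by the best linear predictor based on $P$ lags.

Guay, Guerre and Lazarová (2013, GGL hereafter) showed that a data-driven Box–Pierce test detects autocorrelations too small to be seen individually, provided there are enough of them. They remarked that such processes are hard to forecast and might therefore survive arbitrage. This raises two questions. Can predictability be measured when the predictor cannot be estimated? And exactly how hard is forecasting? The dependence condition of GGL forces the autocovariances to be $O(j^{-7})$ uniformly, so remote lags never carry a fixed amount of predictability there. We impose dependence conditions on the innovations only.

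Three lines of work are related. The first concerns sums of squared autocorrelations. Hong (1996), Shao (2011) and Xiao and Wu (2011) give their limit theory under short-range dependence. Away from white noise, these sums do not determine $\mathcal R_P^2$.

The second concerns prediction. Hannan and Nicholls (1977) estimate the innovation variance of a fixed process from the log-periodogram. Berk (1974) and Ing and Wei (2003) study autoregressions with summable coefficients and $o(n^{1/3})$ or $o(n^{1/2})$ lags. McMurry and Politis (2015) use all the lags, but need the autocovariances to decay.

The third concerns high-dimensional regression. Dicker (2014), Verzelen and Gassiat (2018) and Kong and Valiant (2018) show that explained variance can be estimated when the coefficients cannot. These are the closest results in spirit. They rest on independent rows, of which at least order $P^{1/2}$ are needed. Lahiry and Tieplova (2026) allow covariates with a block autoregressive structure. Da, Nagel and Xiu (2024) study the gap between feasible and infeasible gains from many weak signals in a cross-section.

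Our first contribution is the exact threshold for measurement. Consider a filtered, weakly dependent white noise with more than two moments and a spectral density bounded above and below. The whole curve $(\mathcal R_p^2,\ p\le P)$ is uniformly consistently estimable if and only if $k=n-P\to\infty$. Here $k$ is the number of complete rows in the regression on $P$ lags, and it may diverge arbitrarily slowly. To our knowledge, consistency over such a class was not known even for $P=n/2$.

Our second contribution is the exact order of the best guaranteed forecasting gain, under a cumulant condition and for small or moderate predictability. The result covers all forecasts, linear or not, of the next value of the observed path. It shows that securing a fixed share of a fixed predictability requires $k$ to be proportional to $n$.

The idea behind the estimator is as follows. Predictability is approximately a polynomial in variances $x(h)=\operatorname{Var}(\sum_{t\le n}h_tu_t)$. Estimating a product of variances would normally call for independent copies of the sample. Under stationarity, however, the Fejér–Riesz theorem gives, for any $h_1,h_2\in\mathbb R^n$, a vector $h\in\mathbb R^n$ that does not depend on the process and satisfies $x(h)=x(h_1)+x(h_2)$. For Gaussian data,

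$$\mathbb E\cos\Big(\sum_{t=1}^n h_tu_t\Big)=e^{-x(h_1)/2}\,e^{-x(h_2)/2}. \tag{1.1}$$

So one path yields an unbiased estimator of a product, and averaging over frequencies reduces its noise. The main difficulty is that lags close to $n$ involve about $\ln(n/k)$ scales, whereas averaging gains only a power of $k$. A recursion over the scales removes all dependence on $n$.

The same logarithm governs forecasting. The estimated autocovariance at lag $j$ has variance of order $1/(n-j)$. A forecast must use all $P$ estimates, and their total variance is of order $\ln(n/k)$.

Section 2 describes the procedures and the assumptions. Section 3 treats estimation and testing, Section 4 treats forecasting, and Section 5 concludes. All proofs are in the supplementary material.

## 2. Construction of the estimator and of the forecast

Integrals over frequencies are with respect to $d\lambda/2\pi$ on $[-\pi,\pi]$. For a sequence $v$, let $\|v\|$ be its Euclidean norm and $\widetilde v(\lambda)=\sum_tv_te^{\mathrm it\lambda}$. Put $\Lambda(x)=(1-|x|)_+$. We take $n\ge16$.

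Let $\{u_t\}$ be centered and stationary, with autocovariances $R_j=\int f(\lambda)e^{\mathrm ij\lambda}$. Set $T_p=(R_{s-t})_{0\le s,t\le p}$ and $v_p=(T_p^{-1})_{00}$. The prediction error variance with $p$ lags is $1/v_p$. The predictability and the partial autocorrelation are

$$\mathcal R_p^2=1-\frac{v_0}{v_p},\qquad \pi_p=-\frac{(T_p^{-1})_{0p}}{v_p},\qquad\text{and}\qquad \pi_p^2=1-\frac{v_{p-1}}{v_p}.$$

The data $\widehat u_1,\dots,\widehat u_n$ are the $u_t$ themselves or residuals. The construction uses a bound $M$ on $f$ and $1/f$ and a constant $\theta$, both introduced in the assumptions below.

**Splitting the lags.** Let $\bar a=\lfloor\log_2(n/2)\rfloor$ and call $a=0,\dots,\bar a$ the *scales*. Put $\chi_a(j)=\min\{1,(n-|j|)_+/2^a\}$, $\chi_{\bar a+1}=0$ and

$$g_a(\lambda)=\sum_j\{\chi_a(j)-\chi_{a+1}(j)\}R_je^{\mathrm ij\lambda}.$$

With $\ell=2^a$, define the windows

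$$\begin{aligned}&w^\pm=\frac{\mathbb I_{[1,\ell]}\pm\mathbb I_{(n-\ell,n]}}{2\ell^{1/2}}&&\text{if }a<\bar a,\\ &w^+=\frac{\mathbb I_{[1,n]}}{\ell^{1/2}},\quad w^-=\frac{\mathbb I_{[1,n-\ell]}}{\ell^{1/2}}&&\text{if }a=\bar a.\end{aligned}$$

For $a<\bar a$ we have $\chi_a(j)-\chi_{a+1}(j)=\frac12\Lambda\{(n-|j|-\ell)/\ell\}$. Counting the pairs at each lag gives, for every scale,

$$g_a(\lambda)=x(w_t^+\cos t\lambda)+x(w_t^+\sin t\lambda)-x(w_t^-\cos t\lambda)-x(w_t^-\sin t\lambda). \tag{2.1}$$

Each of these four variances lies in $[0,4M]$.

**Estimating products.** Let $\mathbf a=(a_1,\dots,a_r)$ be scales with minimum $b$. By (2.1), $\prod_ig_{a_i}(\lambda_i)$ is a signed sum of $4^r$ products $\prod_ix(h_i)$. Put $z_i=\exp\{-x(h_i)/(16M)\}$, $\gamma=\theta^2/384$ and $J=\lceil\gamma b\rceil$. Approximate each product by the truncated logarithmic series

$$Q(z)=(16M)^r\sum_{\substack{s_1,\dots,s_r\ge1\\ s_1+\dots+s_r\le J}}\ \prod_{i=1}^r\frac{(1-z_i)^{s_i}}{s_i}. \tag{2.2}$$

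The Fejér–Riesz theorem states that a nonnegative cosine polynomial of degree below $n$ equals $|\widetilde h|^2$ for some $h\in\mathbb R^n$ (Grenander and Szegő, 1958). We take the minimum-phase factor, which depends continuously on the polynomial. For each monomial $\prod_iz_i^{\nu_i}$ of $Q$, define $h$ by

$$|\widetilde h|^2=\frac1{8M}\sum_i\nu_i|\widetilde h_i|^2,\qquad\text{so that}\qquad \prod_iz_i^{\nu_i}=e^{-x(h)/2}. \tag{2.3}$$

Replace the monomial by $\cos(\sum_th_t\widehat u_t)$. The resulting statistic $W_{\mathbf a}(\lambda_1,\dots,\lambda_r)$ stands in for $\prod_ig_{a_i}(\lambda_i)$.

**Estimating predictability.** Entries of powers of $T_p$ are sums of integrals of such products. They are estimated by the recursion of Section B.4. A truncated Neumann series then estimates the entries of $T_p^{-1}$. Finally, a bisection step uses the monotonicity of $v_p$ to make the error uniform in $p$. This yields the estimators $\widehat{\mathcal R}_p^2$ and $\widehat\pi_p$ of Section A.1.

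**The forecast.** Suppose $k=n-P\ge10$. Put $\alpha_i^\ell=\ell^{-1}\Lambda(i/\ell-1)$, $\ell_0=\lfloor n/10\rfloor$ and $m_0=\lceil\frac43\min(P,0.6n)\rceil$. Let $\mathcal L$ be the set of powers of two in $[k/8,n/10]$ if $P>0.6n$, and the empty set otherwise. For $i,j\ge1$ define

$$w_{ij}=\alpha_i^{\ell_0}\Lambda\Big(\frac j{m_0}\Big)+\sum_{\ell\in\mathcal L}\alpha_i^\ell\,\Lambda\Big(\frac{n-j-6\ell}{4\ell}\Big), \tag{2.4}$$

and let

$$\Psi=\sum_{j\ge1}\Big(\sum_{i\ge1}w_{ij}\,u_{n+1-i}\,u_{n+1-i-j}\Big)u_{n+1-j}.$$

The weights vanish unless $i+j\le n$. Thus $\Psi$ multiplies each past value by a weighted sample autocovariance. The forecast is a shrunken version of $\Psi$.

The assumptions involve fixed constants $M\ge2$, $C_0\ge2$ and $\theta\in(0,1]$. The processes may depend on $n$.

**Assumption F (Filter).** *$u_t=\sum_j\psi_j\varepsilon_{t-j}$ with real $\psi_j$, where $\{\varepsilon_t\}$ is strictly stationary, centered and uncorrelated, with unit variance. The spectral density $f=|\widetilde\psi|^2$ satisfies $1/M\le f\le M$.*

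**Assumption R (Regularity).** *$\varepsilon_t=F(\dots,e_{t-1},e_t)$ with i.i.d. $e_t$, and $\|\varepsilon_t\|_{2+\theta}\le C_0$. Let $\delta(j)$ be the $L^2$ norm of the change in $\varepsilon_t$ when $e_{t-j}$ is replaced by an independent copy. Then $\sum_{j\ge m}\delta(j)\le C_0m^{-\theta}$ for $m\ge1$.*

**Assumption M (Model).** *$\mathbb E\{\sum_{t\le n}(\widehat u_t-u_t)^2\}^{1/2}\le C_0$.*

**Assumption C (Cumulants).** *$\mathbb E\varepsilon_t^6<\infty$, and $\sum_{t_2,\dots,t_r}|\operatorname{Cum}(\varepsilon_0,\varepsilon_{t_2},\dots,\varepsilon_{t_r})|\le C_0$ for $3\le r\le6$.*

Assumption F allows, for instance, order $n$ correlations of size $n^{-1/2}$. Assumption R uses the dependence measure of Wu (2005). The innovations need not be martingale differences. Assumption M holds for observed variables, and for least squares residuals on at most $C_0^2/M$ deterministic regressors. Assumption C is used only for forecasting.

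Some restriction on the innovations is unavoidable. An equal mixture of the Gaussian processes with $f=1\pm\frac12\cos\lambda$ is a weak white noise, yet each of its paths comes from a predictable process.

Throughout, $c$ and $C$ are positive constants depending only on $M$, $C_0$ and $\theta$.

## 3. Consistency and asymptotic level

Let

$$\omega_n(k)=\max\Big\{(\ln k)^{1/4},\ \frac{\ln k}{\ln\ln n}\Big\}.$$

**Theorem 1.** *Under Assumptions F, R and M, for every $1\le k<n$,*

$$\mathbb E\max_{1\le p\le n-k}\Big\{|\widehat{\mathcal R}_p^2-\mathcal R_p^2|+|\widehat\pi_p-\pi_p|\Big\}\le\epsilon_n(k):=Ce^{-c\,\omega_n(k)}.$$

*Each entry of $T_{n-k}^{-1}$ also has an estimator with mean absolute error at most $\epsilon_n(k)$.*

The bound tends to zero as $k\to\infty$, uniformly in $n$. When $k$ is at least a fixed power of $n$, it is at most $Cn^{-c'/\ln\ln n}$ for some $c'>0$. The next result shows that $k\to\infty$ is necessary, even for detection.

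**Theorem 2.** *Let $1\le k<n$ and $P=n-k$. Consider the observed Gaussian processes with $f=1+2\rho\cos P\lambda$ and $0\le\rho\le1/4$. Every estimator of $\mathcal R_P^2$ or of $\pi_P$ has maximal mean absolute error at least $ck^{-1/2}$. The two error probabilities of any test of $\rho=0$ against $\rho=1/4$ add up to at least $\frac12e^{-Ck}$.*

Over our class, a fixed amount of predictability can therefore be measured for exactly those lag orders at which it can be detected.

The example also shows why averages over the eigenvalues of the covariance matrix, as in the Kolmogorov–Szegő formula, cannot give Theorem 1. Its $n\times n$ covariance matrix differs from the identity by a matrix of rank at most $2k$. When $k=o(n)$, the limiting eigenvalue distribution is that of white noise, while $\mathcal R_P^2=\rho^2$.

Theorem 1 and the Markov inequality give tests of composite hypotheses.

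**Corollary 1.** *Let Assumptions F, R and M hold. Let $0\le p<P<n$, $\Delta\ge0$ and $\eta=\epsilon_n(n-P)^{1/2}$. Reject $\mathcal H_0:\mathcal R_P^2-\mathcal R_p^2\le\Delta$ when $\widehat{\mathcal R}_P^2-\widehat{\mathcal R}_p^2>\Delta+\eta$. The size is at most $2\eta$. The power is at least $1-2\eta$ whenever $\mathcal R_P^2-\mathcal R_p^2\ge\Delta+2\eta$.*

With $p=0$ this tests an upper bound on predictability. With $\Delta=0$ it checks the order of an autoregression. That order may be proportional to $n$, in which case the coefficient vector is not consistently estimable.

## 4. Rate-optimal forecasting and comparison with testing

Let the $u_t$ be observed. Write $\mathcal U(P,\Delta)$ for the set of processes that satisfy Assumptions F and C and have $\mathcal R_P^2\ge\Delta$. The best guaranteed out-of-sample $R^2$ is

$$G_n(P,\Delta)=\sup_\Phi\ \inf_{\mathcal U(P,\Delta)}\Big[1-\frac{\mathbb E\{u_{n+1}-\Phi(u_1,\dots,u_n)\}^2}{R_0}\Big],$$

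where $\Phi$ ranges over all measurable functions.

**Theorem 3.** *Let $1\le P<n$ and $H=\ln\{n/(n-P)\}$. There is a constant $C_1=C_1(M,C_0)$ such that, if $C_1/(n-P)\le\Delta\le2^{-12}$, then*

$$c\,\frac{\Delta^2}{\Delta+H}\ \le\ G_n(P,\Delta)\ \le\ C\,\frac{\Delta^2}{\Delta+H}.$$

*The lower bound is attained by $\Phi=c_1\Delta(\Delta+H)^{-1}\Psi$ for a constant $c_1=c_1(M,C_0)$. The upper bound holds even if the class is restricted to Gaussian processes with $3/4\le f\le5/4$.*

Consider first the detection boundary of GGL. It corresponds to $\Delta\asymp\gamma_nP^{1/2}/n$ with $\gamma_n\asymp(\ln\ln n)^{1/2}$. For $\gamma_n^2\le P\le n/2$ we have $H\asymp P/n$, so

$$G_n(P,\Delta)\asymp\frac{\ln\ln n}{n}.$$

This quantifies their remark on forecasting. Predictability at the boundary grows like $P^{1/2}$, while the order of the guaranteed gain does not change with $P$.

Consider next a fixed $\Delta\le2^{-12}$, with $n-P_n\to\infty$. Then $G_n(P_n,\Delta)$ stays away from zero if and only if $\limsup P_n/n<1$. For example, take Gaussian processes and $n-P_n\asymp n^{1/2}$. Predictability is then estimated with error $O(n^{-c/\ln\ln n})$, whereas the best guaranteed gain is of order $1/\ln n$.

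The least favorable processes spread their correlations evenly over the $\ln(n/k)$ scales. Every scale then has a vanishing signal-to-noise ratio, although the total signal is fixed.

## 5. Concluding remarks

For filtered weak white noise with a spectral density bounded above and below, and under the stated conditions on the innovations, measurement and forecasting have different thresholds. A fixed amount of predictability can be measured exactly when the number of complete regression rows diverges. A fixed share of it can be guaranteed only when that number is proportional to the sample size.

The thresholds and the forecasting rate are sharp. The estimation rate of Theorem 1 does not match the lower bound of Theorem 2, and the optimal rate remains open. The estimator uses the constants in the assumptions and is a theoretical construction. The forecast is easy to compute, but also uses $P$ and $\Delta$.

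---

# Supplementary Material A: proofs of main results

We begin with intermediary results, which are proved in Supplementary Material B. Several devices are borrowed:

- Polynomial approximation of the target follows Lepski, Nemirovski and Spokoiny (1999) and Kong and Valiant (2018).
- Todorov and Tauchen (2012) use cosines to estimate Laplace transforms of variances.
- Lemma A.1 uses the $m$-dependent approximation of Liu and Wu (2010).
- Lemma A.4 differentiates a mean squared error along added Gaussian noise, as in Guo et al. (2011).

**Lemma A.1.** *Under Assumptions F and R, for every real square-summable sequence $y$,*

$$\Big|\mathbb E\cos\Big(\sum_ty_t\varepsilon_t\Big)-e^{-\|y\|^2/2}\Big|\le C(1+\|y\|^2)\,\|y\|_\infty^{24\gamma}.$$

Call a function $\kappa(\lambda_1,\dots,\lambda_r)$ *$B$-flat* if integrating $|\kappa|$ over any $r-1$ of its variables leaves a function bounded by $B$.

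**Proposition A.1.** *Under Assumptions F, R and M, if $\min_ia_i=b$, then $|W_{\mathbf a}|\le C^r2^b$. For every nonrandom $B$-flat $\kappa$,*

$$\mathbb E\Big|\int\kappa\Big\{W_{\mathbf a}-\prod_ig_{a_i}(\lambda_i)\Big\}\Big|\le C^rB\,2^{-\gamma b}.$$

Fix $p<n$. For an interval $A$ of scales, let $T^A$ be the Toeplitz matrix on $\{0,\dots,p\}$ with symbol $\sum_{a\in A}g_a$, and write $T^a=T^{\{a\}}$. We call $T^A$ a *letter*, and a product of $d$ letters a *word* of length $d$. The empty word is the identity.

**Lemma A.2.** *Under Assumption F, the entries of a word of length $d$ are bounded by $(6M)^d$.*

*Consider a word $G_0T^{a_1}G_1\cdots T^{a_r}G_r$ of length $d$, where $r\ge1$, the $G_i$ are words and all $a_i<b'$ for an integer $b'$. Put $m=2^{b'}$ and $\mathcal I=\{0\le t\le p:\ t<m\text{ or }t>p-m\}$. Let $D_\lambda$ be the vector with entries $e^{-\mathrm it\lambda}\mathbb I(t\in\mathcal I)$. Then the $(s,t)$ entry of the word is $\int\kappa\prod_ig_{a_i}(\lambda_i)$, where*

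$$\kappa=(G_0D_{\lambda_1})_s\,\prod_{i=1}^{r-1}\big(D_{\lambda_i}^*G_iD_{\lambda_{i+1}}\big)\,(D_{\lambda_r}^*G_r)_t. \tag{A.1}$$

*For every $0<\epsilon\le1/2$, the function $\kappa$ is $B$-flat with $B=(C/\epsilon)^{4d}m^{2d\epsilon}$.*

**Proposition A.2.** *Let Assumptions F, R and M hold. Every entry of a word of length at most $d$, all of whose scales are at least $a$, has an estimator with mean absolute error at most*

$$\min\{e^{Cd^4},\ (C\ln n)^{5d}\}\;2^{-\gamma a/3}.$$

The remaining results concern forecasting. Recall that $k=n-P$ and $H=\ln(n/k)$.

**Proposition A.3.** *Let Assumptions F and C hold, let $k\ge10$, and put $B_0=\sum_{i,j}w_{ij}(R_i^2+R_j^2)$. Then*

$$B_0\ge\frac{\mathcal R_P^2}{4M^2},\qquad|\mathbb E[u_{n+1}\Psi]-B_0|\le\frac Ck,\qquad\mathbb E\Psi^2\le C(B_0+H).$$

**Lemma A.3.** *Let $1\le P<n$ and $0<\Delta\le2^{-12}$. There are finitely many vectors $r^\iota\in\mathbb R^n$, vanishing beyond coordinate $P$, such that $r(x)=\sum_\iota x_\iota r^\iota$ has the following properties.*

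*(i) For every sign vector $\xi$, $\|r(\xi)\|^2\ge2\Delta$. Moreover there is a real even function $\phi_\xi$, with $|\phi_\xi|\le1/4$, whose Fourier coefficients of orders $0,1,\dots,n$ are $0,r_1(\xi),\dots,r_n(\xi)$.*

*(ii) For every random $x$, $\mathbb E\|r(x)\|^2\le32\Delta\max_\iota\mathbb Ex_\iota^2$.*

*(iii) For every $\iota$, $\sum_j(n-j)(r_j^\iota)^2\le C\Delta/H$.*

For $s\in[1/2,1]$, let $\mathbb E_s$ refer to the following model. The signs $\xi_\iota$ are independent and uniform. Given $\xi$, the process $\{u_t\}$ is Gaussian with spectral density $s+\phi_\xi$. Put $U=(u_n,\dots,u_1)'$.

**Lemma A.4.** *If $\mathbb E_s\|\mathbb E_s[r(\xi)\mid U]\|^2\le\Gamma$ for all $s\in[1/2,1]$, then $\mathbb E_1(\mathbb E_1[u_{n+1}\mid U])^2\le2\Gamma$.*

We also use a bound on the Kullback–Leibler divergence. For $\Sigma,\Sigma'\succeq I/4$ and $D=\Sigma-\Sigma'$, adding the two divergences gives

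$$\mathrm{KL}\{N(0,\Sigma),N(0,\Sigma')\}\le\tfrac12\operatorname{tr}(\Sigma^{-1}D\Sigma'^{-1}D)\le8\|D\|_F^2. \tag{A.2}$$

### A.1. Proof of Theorem 1

**Step 1: entries of the inverse.** Let $p=n-k$ with $1\le k\le n$. Let $a$ be the largest scale with $2^a\le k$. Then $2^a\ge k/4$ and $\chi_a(j)=1$ for $|j|\le p$. Hence $T_p$ is the letter $T^{[a,\bar a]}$.

Its eigenvalues lie in $[1/M,M]$. So the polynomial $M^{-1}\sum_{j=0}^d(I-T_p/M)^j$ is within $M(1-M^{-2})^{d+1}$ of $T_p^{-1}$ in operator norm. The absolute values of its coefficients add up to at most $2^{d+1}$. By Proposition A.2, each entry of $T_p^{-1}$ has an estimator with mean absolute error at most

$$Ce^{-cd}+C2^d\min\{e^{Cd^4},(C\ln n)^{5d}\}\,k^{-\gamma/3}.$$

Take $d=\lfloor c'\omega_n(k)\rfloor$, with $c'$ so small that the second term is at most $Ck^{-\gamma/6}$. Since $\omega_n(k)\le1+\ln k$, the error is at most

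$$Ce^{-c_2\omega_n(k)} \tag{A.3}$$

for a constant $c_2>0$. Let $\check v_p$ denote this estimator of $v_p$.

**Step 2: uniformity in $p$.** The sequence $v_p$ is nondecreasing and lies in $[1/M,M]$. Consider the group of orders with $2^i\le n-p<2^{i+1}$, and put $\eta=e^{-c_2\omega_n(2^i)/3}$.

For each level $y\in\eta\mathbb Z\cap[0,M]$, label the orders of the group by bisection. At the midpoint $p$ of the unlabelled interval:

- if $\check v_p>y+\eta$, label the unlabelled orders $\ge p$ "above" and continue;
- if $\check v_p<y-\eta$, label the unlabelled orders $\le p$ "below" and continue;
- otherwise label the unlabelled orders $\ge p$ "above" and the rest "below", and stop.

The ideal bisection, which compares $v_p$ with $y$, visits at most $i+1$ nonrandom orders. Suppose $|\check v_p-v_p|\le\eta$ at all these orders, for all levels. By (A.3) and the Markov inequality, this fails with probability at most $C\eta^{-1}(i+1)\eta^2$.

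On this event, the actual search follows the ideal one until it stops. By monotonicity, "above" then implies $v_p\ge y-2\eta$, and "below" implies $v_p\le y+2\eta$.

Let $\widehat v_p$ be the largest level for which $p$ is "above", or zero if there is none, projected on $[1/M,M]$. On the same event $|\widehat v_p-v_p|\le3\eta$ throughout the group. So the expected maximal error in the group is at most $C(i+1)\eta$.

The groups that meet $\{p\le n-k\}$ have $2^{i+1}>k$. For them, $\omega_n(2^i)\ge\max\{\omega_n(k)-1,(i\ln2)^{1/4}\}$. Summing over these groups gives

$$\mathbb E\max_{0\le p\le n-k}|\widehat v_p-v_p|\le\epsilon:=Ce^{-c\,\omega_n(k)}.$$

We choose the constants so that $\epsilon$ also dominates (A.3). The claim follows for $\widehat{\mathcal R}_p^2=1-\widehat v_0/\widehat v_p$.

**Step 3: partial autocorrelations.** Let $\widehat\pi_p$ have modulus $(1-\widehat v_{p-1}/\widehat v_p)_+^{1/2}$. Give it the sign opposite to that of the estimator of $(T_p^{-1})_{0p}$. Step 2 gives $\mathbb E\max_p\big||\widehat\pi_p|-|\pi_p|\big|\le C\epsilon^{1/2}$.

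Since $\prod_p(1-\pi_p^2)\ge M^{-2}$, at most $C\epsilon^{-1/2}$ orders have $|\pi_p|>\epsilon^{1/4}$. At each of them the sign is wrong with probability at most $M\epsilon^{3/4}$, by (A.3). At the other orders a wrong sign adds at most $2\epsilon^{1/4}$ to the error. The expected maximal error is therefore at most $C\epsilon^{1/4}$. ∎

### A.2. Proof of Theorem 2

Here $T_{P-1}=I$ and $R_P=\rho$, so $\pi_P=\rho$ and $\mathcal R_P^2=\rho^2$. The parameter appears in $2k$ entries of the covariance matrix of the sample. By (A.2), the divergence between $\rho$ and $\rho'$ is at most $16k(\rho-\rho')^2$.

The two errors of any test add up to at least $\frac12e^{-\mathrm{KL}}$ (Tsybakov, 2009, Chapter 2). This proves the second claim. For the first, take $\rho=1/8$ and $\rho'=(1+k^{-1/2})/8$. The divergence is at most $1/4$, and both targets differ by at least $k^{-1/2}/32$. ∎

### A.3. Proof of Theorem 3

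**Lower bound.** Take $C_1$ large, so that in particular $k\ge10$. Proposition A.3 gives $B_0\ge\Delta/(4M^2)$ and $\mathbb E[u_{n+1}\Psi]\ge B_0/2$.

Let $\tau=c_1\Delta/(\Delta+H)$. Then $\tau(B_0+H)\le c_1(1+4M^2)B_0$. For small $c_1$,

$$R_0-\mathbb E(u_{n+1}-\tau\Psi)^2\ge\tau B_0-C\tau^2(B_0+H)\ge\frac{\tau B_0}2\ge c\,\frac{\Delta^2}{\Delta+H}.$$

Divide by $R_0\le M$.

**Upper bound.** Use the model defined before Lemma A.4. Fix $\iota$ and all the other signs, and let $p_\pm$ be the densities of $U$ when $\xi_\iota=\pm1$. The squared posterior mean of $\xi_\iota$ has expectation

$$\int\frac{(p_+-p_-)^2}{2(p_++p_-)}\le\int(\sqrt{p_+}-\sqrt{p_-})^2\le\mathrm{KL}(p_+,p_-)\le\frac{C\Delta}H,$$

by (A.2) and Lemma A.3(iii). By the Jensen inequality, $\mathbb E_s(\mathbb E_s[\xi_\iota\mid U])^2\le\min(1,C\Delta/H)$.

By Lemma A.3(ii), Lemma A.4 applies with $\Gamma=C\Delta^2/(\Delta+H)$. Hence every forecast has $\mathbb E_1(u_{n+1}-\Phi)^2\ge1-2\Gamma$. The same inequality then holds for at least one value of $\xi$.

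For $s=1$, each process has $R_0=1$ and $3/4\le f\le5/4$. Lemma A.3(i) gives $\mathcal R_P^2\ge\frac45\|r(\xi)\|^2\ge\Delta$. So $G_n(P,\Delta)\le2\Gamma$. ∎

# Supplementary Material B: proofs of intermediary results

### B.1. Proof of Lemma A.1

We may assume $0<\|y\|_\infty\le1$. Let $m=\lceil\|y\|_\infty^{-\theta/8}\rceil$ and cut $\mathbb Z$ into consecutive intervals of length $m$. Delete every $m$th interval, choosing the phase so that the deleted part of $y$ has squared norm at most $\|y\|^2/m$. Since $\{\varepsilon_t\}$ is white, this changes $X=\sum_ty_t\varepsilon_t$ by at most $\|y\|m^{-1/2}$ in $L^2$.

Next replace $\varepsilon_t$ by $\varepsilon_t^{(m)}=\mathbb E[\varepsilon_t\mid e_{t-m+1},\dots,e_t]$. For fixed $j$, the variables $\varepsilon_t^{(j+1)}-\varepsilon_t^{(j)}$ are reversed martingale differences in $t$, with norm at most $\delta(j)$. So this step costs at most $C_0\|y\|m^{-\theta}$ in $L^2$.

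What remains is a sum $Y$ of independent centered block sums $Y_l$, each with at most $m^2$ terms. By the Minkowski and Hölder inequalities,

$$\sum_l\mathbb E|Y_l|^{2+\theta}\le Cm^4\|y\|_\infty^\theta\|y\|^2.$$

A Taylor expansion of each characteristic function bounds $|\mathbb Ee^{\mathrm iY}-e^{-\operatorname{Var}(Y)/2}|$ by a multiple of this sum. Both $\cos x$ and $e^{-x^2/2}$ are Lipschitz. The total error is therefore at most

$$C\|y\|m^{-\theta/2}+Cm^4\|y\|_\infty^\theta\|y\|^2.$$

The lemma follows because $24\gamma=\theta^2/16$. ∎

### B.2. Proof of Proposition A.1

The case $b=0$ is trivial, so let $J\ge1$. It suffices to treat one of the $4^r$ products.

We have $0\le1-z_i\le1/4$, and an integer $\sigma$ has at most $2^{\sigma-1}$ compositions. So the terms omitted from (2.2) add up to at most $(16M)^r2^{-J}$. The polynomial $Q$ has degree at most $J$, and the absolute values of its coefficients add up to at most $(16M)^r4^J$. This gives the bound on $|W_{\mathbf a}|$.

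Fix a monomial and let $h=h_{\boldsymbol\lambda}$ be as in (2.3). Write $\sum_th_tu_t=\sum_ty_t\varepsilon_t$, with $y=y_{\boldsymbol\lambda}$. Put $N_{\boldsymbol\lambda}(\omega)=\sum_i|\widetilde h_i(\omega)|$. Since $|\widetilde y|=f^{1/2}|\widetilde h|$,

$$\|y\|^2=x(h)\le J,\qquad\max(|\widetilde h|,|\widetilde y|)\le J^{1/2}N_{\boldsymbol\lambda}.$$

If $w$ is the window behind $h_i$, then $2|\widetilde h_i(\omega)|\le|\widetilde w(\omega+\lambda_i)|+|\widetilde w(\omega-\lambda_i)|$. The usual bound for the Dirichlet kernel gives $\int|\widetilde w|\le C(a_i+1)2^{-a_i/2}\le C2^{-b/3}$. Hence, with $\zeta=Cr2^{-b/3}$,

$$\sup_{\boldsymbol\lambda}\int_\omega N_{\boldsymbol\lambda}(\omega)\le\zeta,\qquad\sup_\omega\int_{\boldsymbol\lambda}|\kappa(\boldsymbol\lambda)|N_{\boldsymbol\lambda}(\omega)\le B\zeta. \tag{B.1}$$

In particular $\|y\|_\infty\le J^{1/2}\zeta$.

Let $Z_{\boldsymbol\lambda}=\cos(\sum_th_tu_t)-e^{-\|y\|^2/2}$, and write $y'=y_{\boldsymbol\lambda'}$. Apply Lemma A.1 to $y$, $y'$ and $y\pm y'$, and use the product formula for cosines. This gives

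$$\mathbb E[Z_{\boldsymbol\lambda}Z_{\boldsymbol\lambda'}]=e^{-(\|y\|^2+\|y'\|^2)/2}\big(\cosh\langle y,y'\rangle-1\big)+O(rJ^22^{-8\gamma b}).$$

The first term is nonnegative and at most $|\langle y,y'\rangle|\le J\int N_{\boldsymbol\lambda}N_{\boldsymbol\lambda'}$. By (B.1),

$$\mathbb E\Big|\int\kappa Z\Big|^2\le JB^2\zeta^2+CB^2rJ^22^{-8\gamma b}.$$

For residuals, let $\mathfrak e=(\widehat u_t-u_t)_{t\le n}$. The cosine changes by at most $J^{1/2}\int N_{\boldsymbol\lambda}|\widetilde{\mathfrak e}|$. By (B.1), the integral of this change against $|\kappa|$ is at most $J^{1/2}B\zeta\|\mathfrak e\|$.

Each monomial therefore has an integrated error with mean absolute value at most $CrJB2^{-4\gamma b}$. The total is at most $C^rB(2^{-J}+J4^J2^{-4\gamma b})$. Since $J4^J\le8^J\le8\cdot2^{3\gamma b}$, the proposition follows. ∎

### B.3. Proof of Lemma A.2

For $|j|\le n$,

$$\chi_a(j)=1-\Lambda\{(j-n)/2^a\}-\Lambda\{(j+n)/2^a\}.$$

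The right-hand side is the Fourier transform of a point mass minus two modulated Fejér kernels. This measure has total variation at most 3. So every letter is a Toeplitz matrix with a symbol bounded by $6M$, which proves the first claim.

If $a<\min(b',\bar a)$, then $T^a_{st}\ne0$ requires $|s-t|>n-m$, and hence $s,t\in\mathcal I$. If $a=\bar a<b'$, then $m>n/2$ and $\mathcal I$ contains every index. In both cases $T^a=\int g_a(\lambda)D_\lambda D_\lambda^*$. This gives (A.1).

Let $1/q=1-\epsilon$ and write $|v|_q=\|\widetilde v\|_{L^q}$. By the theorem of M. Riesz (Zygmund, 2002, Chapter VII), restricting a sequence to an interval has norm at most $C/\epsilon$ for $|\cdot|_q$. A letter multiplies $\widetilde v$ by its symbol and then restricts to $[0,p]$. So a word $G$ of length $e$ has norm at most $(C/\epsilon)^e$.

Since $\mathcal I$ is the union of two intervals of length at most $m$, we also have $|D_\mu|_q\le Cm^\epsilon/\epsilon$. It follows that

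$$|(GD_\mu)_s|\le|GD_\mu|_q\le(C/\epsilon)^{e+1}m^\epsilon,$$

$$\int_\lambda|D_\lambda^*GD_\mu|\le|\mathbb I_{\mathcal I}GD_\mu|_q\le(C/\epsilon)^{e+2}m^\epsilon.$$

The transpose of a word is a word, so the same bounds hold with the two sides exchanged.

Now fix one variable in (A.1). Bound the two end factors uniformly, and integrate the other variables from the ends inwards. The result is at most $(C/\epsilon)^{2(r+1)+d-r}m^{(r+1)\epsilon}\le(C/\epsilon)^{4d}m^{2d\epsilon}$. ∎

### B.4. Proof of Proposition A.2

For the second bound, expand every letter into single scales. This gives at most $(\log_2n)^d$ terms. Apply Lemma A.2 with all $G_i=I$, $b'=\bar a+1$ and $\epsilon=1/\ln n$. The kernel $\kappa$ is known, and Proposition A.1 bounds the error of $\int\kappa W_{\mathbf a}$ by $(C\ln n)^{4d}2^{-\gamma a}$.

The first bound is proved by induction on $d$. Suppose that words of length below $d$ are estimable with error $L_{d-1}2^{-\gamma a/3}$, for every $a$, where $L_0=1$. Consider a word of length $d$. If $a=0$, the zero estimator suffices by Lemma A.2, so let $a\ge1$.

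**Step 1: creating a gap between the scales.** Group the single-scale terms by their smallest scale $b\ge a$ and by the first position at which it occurs. For each $b$ this gives at most $d$ words. Each contains the letter $T^b$ and has all its scales at least $b$.

Let $K=\lceil6(d+1)/\gamma\rceil$. Split every letter according to the $d+1$ ranges

$$[b,Kb),\quad[Kb,K^2b),\quad\dots,\quad[K^{d-1}b,K^db),\quad[K^db,\infty).$$

This produces at most $(d+1)^d$ words. Each uses the first range and has only $d$ letters, so it misses one of the other ranges.

Let $b'\le K^db$ be the left end of a missed range, and put $m=2^{b'}$. Every letter is then *low*, with scales below $b'$, or *high*, with scales at least $Kb'$. Expand the low letters into single scales.

For each $b$ we obtain in all at most $d(d+1)^d(K^db)^d\le e^{Cd^3}b^d$ terms. They have the form in Lemma A.2, with $\min_ia_i=b$. The $G_i$ are words of high letters and have length below $d$.

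**Step 2: estimating one term.** By induction, each entry of each $G_i$ has an estimator with error at most

$$L_{d-1}2^{-\gamma Kb'/3}\le L_{d-1}m^{-2d-2}.$$

Truncate these estimators at $\pm(6M)^d$ and insert them into (A.1). Call the result $\widehat\kappa$, and estimate the term by $\int\widehat\kappa\,W_{\mathbf a}$.

The kernel (A.1) is a sum of at most $(2m)^{2d}$ products of $r+1$ entries, with coefficients of modulus one. Hence $\mathbb E\sup|\widehat\kappa-\kappa|\le C^{d^2}L_{d-1}m^{-2}$. Since $|W_{\mathbf a}|\le C^d2^b\le C^dm$,

$$\mathbb E\Big|\int(\widehat\kappa-\kappa)W_{\mathbf a}\Big|\le C^{d^2}L_{d-1}2^{-b}.$$

This bound needs no independence between $\widehat\kappa$ and $W_{\mathbf a}$.

Next apply Lemma A.2 with $\epsilon=\gamma/(4dK^d)$. The true kernel is $B$-flat with $B\le e^{Cd^3}2^{\gamma b/2}$. By Proposition A.1, the total error for this term is at most $e^{Cd^3}L_{d-1}2^{-\gamma b/2}$.

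**Step 3: summing.** We have $\sum_{b\ge a}b^d2^{-\gamma b/2}\le(Cd)^d2^{-\gamma a/3}$. So we can take $L_d=e^{Cd^3}L_{d-1}$, which gives $L_d\le e^{Cd^4}$. ∎

### B.5. Proof of Proposition A.3

**Step 1: the weights.** Write (2.4) as a sum of pieces $\alpha_i^\ell\beta_j$. We have $\sum_i\alpha_i^\ell=1$, $\|\alpha^\ell\|^2\le1/\ell$ and $\int|\widetilde{\alpha^\ell}|=1/\ell$. The reciprocals of $\ell_0$ and of the $\ell\in\mathcal L$ add up to at most $C/k$.

If $j\le\min(P,0.6n)$, the first piece has $\beta_j\ge1/4$. If $0.6n<j\le P$, some $\ell\in\mathcal L$ satisfies $4\ell\le n-j\le8\ell$, and that piece has $\beta_j\ge1/2$. Hence

$$B_0\ge\tfrac14\sum_{j=1}^PR_j^2\ge\frac{\mathcal R_P^2}{4M^2}.$$

At most four pieces are nonzero at any $j$, so $\sum_iw_{ij}\le4$. Also $\sum_jw_{ij}\le C+4\sum_{\ell\in\mathcal L,\,\ell>i/2}i/\ell\le C$. Finally,

$$\|w\|^2\le C(P/n+\#\mathcal L)\le CH.$$

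The next two steps use only the upper bound $f\le M$. Fejér means of $\psi$ preserve this bound, and the corresponding processes converge in $L^6$ under Assumption C. We may therefore suppose that $\psi$ is finitely supported. The cumulant spectra of $\{u_t\}$ of orders three and four are bounded by $C$.

**Step 2: the covariance.** Put $X_i=u_{n+1-i}$. Then $\mathbb E[X_0X_iX_jX_{i+j}]=R_i^2+R_j^2+\Gamma_{ij}$, where

$$\Gamma_{ij}=R_{i+j}R_{i-j}+\operatorname{Cum}(X_0,X_i,X_j,X_{i+j}).$$

The maps $(\lambda,\mu)\mapsto(\lambda+\mu,\lambda-\mu)$ and $(\lambda_1,\lambda_2,\lambda_3)\mapsto(\lambda_1+\lambda_3,\lambda_2+\lambda_3)$ carry the uniform measure to the uniform measure on the two-dimensional torus. The spectral representations therefore give, for finitely supported sequences on $\mathbb Z$,

$$\Big|\sum_{i,j\in\mathbb Z}\alpha_i\beta_j\Gamma_{ij}\Big|\le C\int|\widetilde\alpha|\int|\widetilde\beta|.$$

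For $\ell\in\mathcal L$, the triangle $\beta$ lies entirely in $j\ge1$ and has $\int|\widetilde\beta|=1$. This piece contributes at most $C/\ell$.

For the first piece, stationarity gives $\Gamma_{ij}=\Gamma_{i,-j}$. The sum over $j\ge1$ is thus half the difference between the sum over $\mathbb Z$ and the term $j=0$. It contributes at most $C/\ell_0$. Hence $|\sum w_{ij}\Gamma_{ij}|\le C/k$.

**Step 3: the second moment.** Write $\Psi=\mathbb E\Psi+\Psi_1+\Psi_3$, where

$$\Psi_1=\sum_{i,j}w_{ij}\big(R_iX_i+R_jX_j+R_{i-j}X_{i+j}\big).$$

The third cumulants are square summable, so $|\mathbb E\Psi|\le C\|w\|$.

The remainder $\Psi_3$ is a sum of third-order Wick products. Expressed in the $\varepsilon_t$, its coefficient array has norm at most $M^{3/2}\|w\|$. By the diagram formula (Giraitis and Surgailis, 1986), the covariance of two Wick products is a sum of products of cumulants, over the partitions in which every block meets both factors.

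View the cumulant of one block as a matrix from its indices in the first factor to its indices in the second. By Assumption C its absolute row and column sums are at most $C_0$, and so is its operator norm. Hence $\mathbb E\Psi_3^2\le C\|w\|^2$.

The first two terms of $\Psi_1$ have variance at most $CB_0$, because the row and column sums of $w$ are bounded. The third term is $\sum_sz_sX_s$, where one piece contributes $z_s=\sum_{j\ge1}\alpha_{s-j}^\ell\beta_jR_{s-2j}$.

If $\alpha^\ell_i$ is replaced by $e^{-\mathrm i\omega i}$, then $z$ is, up to a phase, the convolution of $R$ with a sequence of norm $\|\beta\|$. Its norm is then at most $M\|\beta\|$. Integrating against $\widetilde{\alpha^\ell}(\omega)$ shows that the piece contributes at most $M\|\beta\|/\ell$ to $\|z\|$. Thus

$$\|z\|\le C\frac{P^{1/2}}n+C\sum_{\ell\in\mathcal L}\ell^{-1/2}\le CH^{1/2}.$$

Collecting the bounds gives $\mathbb E\Psi^2\le C(B_0+H)$. ∎

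### B.6. Proof of Lemma A.3

For a power of two $m\ge4$ and $1\le i<m/2$, put

$$b_v^{m,i}=\frac1m\,\Lambda\Big(\frac{v-3m}m\Big)\cos\frac{2\pi iv}m.$$

This sequence is supported on $2m<v<4m$. For $b^m=\sum_ix_ib^{m,i}$ we have

$$\frac{\|x\|^2}{8m}\le\|b^m\|^2\le\frac{\|x\|^2}m,\qquad\sup|\widetilde{b^m}|\le\frac{\|x\|_\infty}2. \tag{B.2}$$

The first two bounds hold because the cosines are orthogonal over a period, while the triangle is supported on two periods and is at least $1/2$ on one. The last holds because the $m$ translates of the Fejér kernel of order $m$ by multiples of $2\pi/m$ add up to $m$. For a sign vector, (B.2) gives $\|b^m\|^2\ge1/32$.

**Case $n\le256k$.** Here $H\le P/k\le256P/n$. If $P<16$, take the single vector $(2\Delta)^{1/2}(1,0,\dots,0)'$. Otherwise choose $P/8<m\le P/4$ and take $r^i=8\Delta^{1/2}b^{m,i}$. In both cases put $\phi_\xi=2\operatorname{Re}\widetilde{r(\xi)}$. Properties (i)–(iii) are immediate in the first case and follow from (B.2) in the second.

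**Case $n>256k$.** Let $m$ range over the powers of four in $[4k,n/8]$. Their number $S$ is at least $cH$. For $\iota=(m,i)$ take

$$r_j^\iota=8(\Delta/S)^{1/2}\,b^{m,i}_{n+1-j}.$$

These vectors vanish beyond $P$, and different values of $m$ have disjoint supports. So (B.2) gives $\|r(\xi)\|^2\ge2\Delta$ and (ii). Since $n-j<4m$ on the support, it also gives (iii).

It remains to construct $\phi_\xi$. Let $b=\sum_mb^m$ for the signs $\xi$. The Hankel matrix $\mathsf B_m=(b^m_{s+t+1})_{s,t\ge0}$ has norm at most $1/2$, by (B.2). Its nonzero entries have $m\le\max(s,t)<4m$. If $\Pi_m$ projects on the coordinates $[m,4m)$, then

$$\mathsf B_m=\Pi_m\mathsf B_m+(I-\Pi_m)\mathsf B_m\Pi_m.$$

The $\Pi_m$ have orthogonal ranges. So each of the two terms, summed over $m$, has norm at most $S^{1/2}/2$. The Hankel matrix of $b$ therefore has norm at most $S^{1/2}$.

By the theorem of Nehari (1957), there is a function $Y$, bounded by this norm, with $\int Y(\lambda)e^{\mathrm iv\lambda}=b_v$ for all $v\ge1$. For $j\le n$, the coefficient of $e^{\mathrm ij\lambda}$ in $e^{\mathrm i(n+1)\lambda}Y(\lambda)$ is $b_{n+1-j}$. It vanishes for $j\le0$.

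Let $\phi_\xi$ be the even part of $16(\Delta/S)^{1/2}\operatorname{Re}\{e^{\mathrm i(n+1)\lambda}Y(\lambda)\}$. It has the required Fourier coefficients, and $|\phi_\xi|\le16\Delta^{1/2}\le1/4$. ∎

### B.7. Proof of Lemma A.4

Integrals in this proof are over $\mathbb R^n$. Let $p_\xi$ be the density of $U$ given $\xi$. Its covariance matrix is $sI$ plus a matrix free of $s$, so $\partial_sp_\xi=\frac12\nabla^2p_\xi$. Gaussian regression gives $\mathbb E_s[u_{n+1}\mid U,\xi]=-r(\xi)'\nabla p_\xi/p_\xi$.

Let $p$ and $q$ be the averages over $\xi$ of $p_\xi$ and of $-r(\xi)'\nabla p_\xi$. Both solve the same heat equation, and $\mu=q/p=\mathbb E_s[u_{n+1}\mid U]$. The mixture is finite, so $\mu$ and its derivatives grow at most polynomially. This justifies the differentiation and the integrations by parts below.

Put $V(s)=\int q^2/p=\mathbb E_s\mu^2$. Then

$$V'(s)=\int\Big(\mu\nabla^2q-\tfrac12\mu^2\nabla^2p\Big)=-\int\nabla\mu'(\nabla q-\mu\nabla p)=-\mathbb E_s\|\nabla\mu\|^2.$$

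A second integration by parts gives

$$V(s)=\int q\mu=\mathbb E_s[r(\xi)'\nabla\mu]=\mathbb E_s\big[\mathbb E_s[r(\xi)\mid U]'\,\nabla\mu\big].$$

By the Cauchy–Schwarz inequality, $V^2\le-\Gamma V'$. If $V(1)>0$, then $V>0$ on $[1/2,1]$ and $(1/V)'\ge1/\Gamma$ there. Integrating gives $V(1)\le2\Gamma$. ∎
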